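\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sel}{\mathcal{S}(y)}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xd}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Ds}{D_R^{\mathrm{symm}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Error Estimates for the Lifted Bregman Inversion\\ of Neural Networks of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
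\maketitle

\begin{abstract}
Wang and Benning invert a feed-forward network by minimising layer-wise Bregman penalties jointly over the input and the hidden variables. They estimate the error for one layer and leave the non-convex multi-layer case open. We prove that their method is a convergent regularisation for every depth and all proximal activation functions. For piecewise affine hidden layers, such as ReLU layers, and the usual output activations, we prove that the error in the symmetric Bregman distance is at most linear in the noise level. This requires no source condition and no non-degeneracy of the weights, it holds for all stationary points below a threshold of the objective, and the exponent is optimal. For general activation functions we obtain rates for almost every translate of the regularisation function. With analytic activations and total variation the rate is again linear for almost every input, and we show that exceptional inputs do occur.

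\medskip\noindent\textbf{Keywords:} Network inversion, multi-layer perceptron, variational regularisation, Bregman distance, convergence rates, stationary points, total variation
\end{abstract}

\section{Introduction}

One way to find out what a trained neural network retains about its input is to reconstruct the input from the output \citep{linden,mahendran}. Such a reconstruction is in general neither unique nor stable, so it has to be regularised, and one would like to know how its error depends on the error in the data.

\citet{wb-inv} proposed a variational method for this task that builds on lifted Bregman training \citep{wb-train}. The hidden variables become unknowns, and each layer equation is replaced by a penalty $B_\Psi$ adapted to the activation function $\prox_\Psi$. Their main result (Theorem~2 of the arXiv version) concerns a single layer $y=\prox_\Psi(Wx+b)$ and a convex regularisation function $R$. Under the source condition $W^*v^\dagger\in\partial R(\xd)$ it states, for $c\in(0,1]$ and noise level $\delta$, that
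\begin{equation}\label{eq:wb}
(1-c)B_\Psi(\yd,Wx_\alpha+b)+\alpha\Ds(x_\alpha,\xd)\le(1+c)\delta^2+\tfrac{\alpha^2}{c}\|v^\dagger\|^2+2cJ_\Psi\big(\yd+\tfrac\alpha cv^\dagger,\yd-\tfrac\alpha cv^\dagger\big).
\end{equation}
The last term is a Burbea--Rao divergence, and it can be infinite even for the ReLU. With more than one layer the objective is not convex. The authors leave open whether the method is then a regularisation at all, and the later account of \citet{unified} also reports convergence for single-layer networks.

The general theory of nonlinear Tikhonov regularisation does not close this gap. Classical rates require a differentiable operator and a small source element \citep{ekn}. Variational source conditions \citep{hkps} allow non-smooth operators, and one of them always holds \citep{flemming}, but the resulting rate is then not quantified. Neither approach accounts for the relaxed layer equations. Liftings of deep networks have been analysed with exact penalties, for training \citep{cui,liu} and for learned regularisers \citep{lage}, but those results compare two optimisation problems and do not bound a reconstruction error. Regularisation by critical points has been studied for non-convex regularisers by \citet{obmann}. We are not aware of any error estimate for the simultaneous lifted inversion of two or more layers.

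We make three contributions. 1)~We show that the simultaneous method is a convergent regularisation for every depth and all proximal activations (Theorem~\ref{thm:conv}). 2)~For piecewise affine hidden layers we prove our main result (Theorem~\ref{thm:main}),
\[
\text{sum of all layer penalties}+\alpha\Ds(x_\alpha,\xd)\le\delta^2+\tfrac12\kappa^2\alpha^2 .
\]
There is no Burbea--Rao term, the existence of $\kappa$ is proved rather than assumed, and the estimate covers stationary points as well as minimisers. It rests on an exact identity that also implies \eqref{eq:wb}. 3)~For arbitrary activations we prove rates for almost every translate of $R$ (Theorem~\ref{thm:generic}). For analytic networks and total variation they are linear for almost every input (Corollary~\ref{cor:analytic}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} contains the three theorems and examples of their sharpness. Section~\ref{sec:impl} applies the main estimate to a first-order algorithm, and Section~\ref{sec:concl} discusses what remains open.

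\section{Model-based inversion of feed-forward networks}\label{sec:model}

All spaces are finite-dimensional and Euclidean. For $l=1,\dots,L$ let $\Psi_l$ be proper, convex and lower semi-continuous, and let $\sigma_l=\prox_{\Psi_l}$. This covers every non-decreasing $1$-Lipschitz function applied componentwise, as well as the softmax (cf.\ \citealp{cp}). The network $\N=\N_L\colon\R^n\to\R^m$ is given by
\[
\N_0(x)=x,\qquad \N_l(x)=\sigma_l(W_l\N_{l-1}(x)+b_l).
\]
With $\Phi_l=\frac12\|\cdot\|^2+\Psi_l$, the penalty of layer $l$ is $B_l(u,z)=B_{\Psi_l}(u,z)=\Phi_l(u)+\Phi_l^*(z)-\ip uz$. We use the following standard facts (cf.\ \citealp[Theorem~10]{wb-train}): $\sigma_l$ is $1$-Lipschitz, and
\begin{equation}\label{eq:facts}
\nabla\Phi_l^*=\sigma_l,\qquad u=\sigma_l(z)\Leftrightarrow z\in\partial\Phi_l(u)\Leftrightarrow B_l(u,z)=0,\qquad B_l(u,z)\ge\tfrac12\|u-\sigma_l(z)\|^2 .
\end{equation}

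Let $R\colon\R^n\to[0,\infty]$ be proper, convex and lower semi-continuous. We write $\bx=(x_0,\dots,x_L)$, where the last entry is not free but equals the data, $x_L=\yd\in\dom\Psi_L$, and we set
\[
z_l=W_lx_{l-1}+b_l,\qquad r_l=x_l-\sigma_l(z_l)\qquad(1\le l\le L).
\]
For $\alpha>0$, the method of \citet{wb-inv} minimises
\begin{equation}\label{eq:T}
T_\alpha(\bx)=E(\bx)+\alpha R(x_0),\qquad E(\bx)=\sum_{l=1}^LB_l(x_l,z_l).
\end{equation}
This function is convex in each free variable separately. We call $\bx$ \emph{stationary} if it is optimal in each of them, which by \eqref{eq:facts} means
\begin{equation}\label{eq:stat}
p_\alpha:=\alpha^{-1}W_1^*r_1\in\partial R(x_0),\qquad x_l=\sigma_l(z_l+W_{l+1}^*r_{l+1})\quad(1\le l<L).
\end{equation}
Minimisers are stationary. The reconstruction associated with a stationary point is $x_\alpha:=x_0$.

For exact data $y$ we put
\[
F=\N^{-1}(y),\qquad R^\dagger=\inf_FR,\qquad \Sel=\{x\in F: R(x)=R^\dagger\}.
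\]
For $\xd\in F$ we write $\xd_l=\N_l(\xd)$, $z_l^\dagger=W_l\xd_{l-1}+b_l$ and $\bx^\dagger=(\xd_0,\dots,\xd_L)$. We keep the noise model behind \eqref{eq:wb} and assume throughout that
\begin{equation}\label{eq:noise}
B_L(\yd,z_L^\dagger)\le\delta^2
\end{equation}
for at least one $\xd\in\Sel$. In particular $\|\yd-y\|\le\sqrt2\delta$.

The violation of the exact layer equations is measured by
\[
\varrho(\bx)=\Big(\sum_{l<L}\|r_l\|^2+\|y-\sigma_L(z_L)\|^2\Big)^{1/2}.
\]
From \eqref{eq:facts} and the recursion $\|x_l-\N_l(x_0)\|\le\|r_l\|+\|W_l\|\,\|x_{l-1}-\N_{l-1}(x_0)\|$ we obtain
\begin{equation}\label{eq:res}
\varrho\le\sqrt{2E}+\sqrt2\delta,\qquad\|x_l-\N_l(x_0)\|\le\Lambda\varrho\quad(l<L),\qquad\|y-\N(x_0)\|\le\Lambda\varrho,
\end{equation}
where $\Lambda$ depends only on the weights.

\section{Convergence analysis and error estimates}\label{sec:analysis}

For $p^\dagger\in\partial R(\xd)$ we use the Bregman distance and its symmetric version,
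\[
D_R(x,\xd)=R(x)-R(\xd)-\ip{p^\dagger}{x-\xd},\qquad\Ds(x_\alpha,\xd)=\ip{p_\alpha-p^\dagger}{x_\alpha-\xd}\ge D_R(x_\alpha,\xd),
\]
as well as the Burbea--Rao divergence $J_R(x,x')=\frac12R(x)+\frac12R(x')-R(\frac{x+x'}2)$. Constants denoted by $C$ may change from line to line, but never depend on $\alpha$, $\delta$ or $\yd$.

\subsection{Well-definedness and convergence}

\begin{assumption}\label{as:bounded}
We have $R^\dagger<\infty$, and $\Omega_\eta=\{x:\|\N(x)-y\|\le\eta,\ R(x)\le R^\dagger+\eta\}$ is bounded for some $\eta>0$.
\end{assumption}

Boundedness is automatic for coercive $R$. For $L=1$ it follows from the coercivity of $B_1(y,W_1\cdot{}+b_1)+R$ that \citet{wb-inv} assume. Indeed, this convex function then grows at least linearly, whereas on $\Omega_\eta$ convexity bounds it by $\eta\|W_1\|\|x-\xd\|+R^\dagger+\eta$.

The sets $\Omega_\eta$ are non-empty, compact for small $\eta$, and decrease to $\Sel$. Hence $\Sel$ and its lifting $\mathbf S=\{\bx^\dagger:\xd\in\Sel\}$ are non-empty and compact. Given $\gamma>0$, we consider the parameters and the sublevel set
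\begin{equation}\label{eq:adm}
0<\alpha\le\gamma,\qquad\delta^2\le\gamma\alpha,\qquad M_\gamma=\{\bx:T_\alpha(\bx)\le\alpha(R^\dagger+\gamma)\}.
\end{equation}
The usual compactness argument of regularisation theory, combined with \eqref{eq:res}, gives the first result.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{as:bounded} hold and let $\varepsilon>0$. For all sufficiently small $\gamma$ and all $\alpha,\delta$ as in \eqref{eq:adm}, the following statements are true.
\begin{enumerate}
\item The set $M_\gamma$ is non-empty and compact, and each of its points is within distance $\varepsilon$ of $\mathbf S$.
\item The function $T_\alpha$ has minimisers, and they belong to $M_\gamma$.
\item If data $y_k$ satisfy \eqref{eq:noise}, $y_k\to\yd$ and $\Psi_L(y_k)\to\Psi_L(\yd)$, then every sequence of corresponding minimisers has a subsequence that converges to a minimiser for $\yd$.
\end{enumerate}
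In particular, minimisers satisfy $\dist(x_\alpha,\Sel)\to0$ whenever $\alpha\to0$ and $\delta^2/\alpha\to0$.
\end{theorem}

\begin{proof}
The point $(\xd_0,\dots,\xd_{L-1},\yd)$, with $\xd$ from \eqref{eq:noise}, has objective value at most $\delta^2+\alpha R^\dagger$, so it lies in $M_\gamma$. On $M_\gamma$ we have $R(x_0)\le R^\dagger+\gamma$ and $E\le\gamma(R^\dagger+\gamma)$. Since also $\delta\le\gamma$, \eqref{eq:res} shows that $\varrho\to0$ uniformly as $\gamma\to0$, and that $x_0\in\Omega_{\eta(\gamma)}$ with $\eta(\gamma)\to0$. Thus $\dist(x_0,\Sel)\to0$ uniformly. By \eqref{eq:res} and the Lipschitz continuity of the $\N_l$, the same holds for $\dist(\bx,\mathbf S)$. Lower semi-continuity of $T_\alpha$ now gives the first two statements.

In the third, the minimisers are bounded by the first statement. Replacing $\yd$ by $y_k$ changes the objective by $\Phi_L(y_k)-\Phi_L(\yd)-\ip{y_k-\yd}{z_L}$, which tends to zero uniformly on bounded sets. By lower semi-continuity every accumulation point is a minimiser.
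\end{proof}

\subsection{Error estimates for piecewise affine hidden layers}

Polyhedra are understood to be closed and convex. A map is \emph{piecewise affine} if it is affine on each of finitely many polyhedra that cover the space. Examples are the ReLU, the leaky ReLU, soft-thresholding and clipping.

The single-layer argument, which goes back to \citet{bo} and \citet{bb}, tests the optimality condition with $x_\alpha-\xd$ and then uses convexity. We replace convexity by the observation that the contributions of the hidden layers telescope.

\begin{lemma}\label{lem:identity}
Let $\sigma_1,\dots,\sigma_{L-1}$ be piecewise affine and let $\xd\in F$. There is a neighbourhood of $\bx^\dagger$, independent of $\alpha$ and $R$, in which every stationary point satisfies
\begin{equation}\label{eq:identity}
E(\bx)+H(\bx)+\alpha\ip{p_\alpha}{x_\alpha-\xd}=B_L(\yd,z_L^\dagger),
\end{equation}
where
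\[
H(\bx)=\sum_{l<L}B_l(x_l,z_l)+B_L(\sigma_L(z_L),z_L^\dagger)\ge\tfrac12\varrho(\bx)^2 .
\]
For $L=1$ the neighbourhood is the whole space.
\end{lemma}

\begin{proof}
Fix $l<L$. If $z$ is close enough to $z_l^\dagger$, then each polyhedron of $\sigma_l$ that contains $z$ also contains $z_l^\dagger$. Thus $\sigma_l=\nabla\Phi_l^*$ is affine on the segment between the two points, and the trapezoidal rule is exact:
\begin{equation}\label{eq:trap}
\Phi_l^*(z)-\Phi_l^*(z_l^\dagger)=\tfrac12\ip{\sigma_l(z)+\xd_l}{z-z_l^\dagger}.
\end{equation}
Put $\zeta_l=z_l+W_{l+1}^*r_{l+1}$. Both $z_l$ and $\zeta_l$ tend to $z_l^\dagger$ as $\bx\to\bx^\dagger$, so we can choose the neighbourhood such that \eqref{eq:trap} applies to both, for every $l<L$.

By \eqref{eq:stat} we have $x_l=\sigma_l(\zeta_l)$, and therefore $B_l(x_l,z_l)=\Phi_l^*(z_l)-\Phi_l^*(\zeta_l)-\ip{x_l}{z_l-\zeta_l}$. Using \eqref{eq:trap} twice gives
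\begin{align*}
2B_l(x_l,z_l)&=\ip{\sigma_l(z_l)+\xd_l}{z_l-z_l^\dagger}-\ip{x_l+\xd_l}{\zeta_l-z_l^\dagger}-2\ip{x_l}{z_l-\zeta_l}\\
&=\ip{x_l-\xd_l}{\zeta_l-z_l}-\ip{r_l}{z_l-z_l^\dagger}\\
&=\ip{r_{l+1}}{z_{l+1}-z_{l+1}^\dagger}-\ip{r_l}{z_l-z_l^\dagger}.
\end{align*}
We sum over $l<L$ and use $W_1^*r_1=\alpha p_\alpha$ to get
\[
2\sum_{l<L}B_l(x_l,z_l)+\alpha\ip{p_\alpha}{x_\alpha-\xd}=\ip{\yd-\sigma_L(z_L)}{z_L-z_L^\dagger}.
\]
By the definition of $B_L$, and since $B_L(\sigma_L(z_L),z_L)=0$, the right-hand side equals
\[
B_L(\yd,z_L^\dagger)-B_L(\yd,z_L)-B_L(\sigma_L(z_L),z_L^\dagger).
\]
This proves \eqref{eq:identity}. The lower bound on $H$ follows from \eqref{eq:facts}.
\end{proof}

\begin{remark}
The identity contains \eqref{eq:wb}, for all $\Psi$, $R$, $\alpha$ and $\delta$. Let $L=1$, omit the layer index, and put $p^\dagger=W^*v^\dagger$ and $w=\frac\alpha cv^\dagger$. The definition of $B$ and $B\ge0$ give
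\[
\ip w{z^\dagger-z}\le B(\yd,z)-B(\yd,z^\dagger)+B(\yd-w,z^\dagger).
\]
Since $\alpha\ip{p^\dagger}{\xd-x_\alpha}=c\ip w{z^\dagger-z}$, the identity \eqref{eq:identity} yields
\[
(1-c)B(\yd,z)+\alpha\Ds(x_\alpha,\xd)\le(1-c)\delta^2+cB(\yd-w,z^\dagger).
\]
This is at most the right-hand side of \eqref{eq:wb}, because
\[
B(\yd-w,z^\dagger)+B(\yd+w,z^\dagger)=2B(\yd,z^\dagger)+\|w\|^2+2J_\Psi(\yd+w,\yd-w).
\]
\end{remark}

Our next aim is to prove a source condition instead of assuming one. The theorem of \citet{hoffman} states that the distance from any $x$ to a non-empty polyhedron $\{x':Ax'\le a\}$ is at most $C\|(Ax-a)_+\|$. We need the following well-known consequence (cf.\ \citealp{robinson}).

\begin{lemma}\label{lem:hoffman}
Let $G$ be piecewise affine and let $X,Z$ be polyhedra with $X\cap G^{-1}(Z)\ne\emptyset$. This set is a finite union of polyhedra, and on every bounded subset of $X$ we have
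$\dist(x,X\cap G^{-1}(Z))\le C\dist(G(x),Z)$.
\end{lemma}

\begin{proof}
Consider one of the polyhedra $Q$ on which $G$ is affine. Then $X\cap Q\cap G^{-1}(Z)$ is a polyhedron. If it is non-empty, Hoffman's theorem gives the estimate on $X\cap Q$. If it is empty, $\dist(G(x),Z)$ has a positive lower bound on each compact subset of $X\cap Q$, which also gives the estimate.
\end{proof}

\begin{assumption}\label{as:pl}
\leavevmode
\begin{enumerate}
\item The hidden activations $\sigma_1,\dots,\sigma_{L-1}$ are piecewise affine.
\item The set $Z=\sigma_L^{-1}(y)$ is a polyhedron, and on every bounded set $\dist(z,Z)\le C\|\sigma_L(z)-y\|$.
\item The set $\dom R$ is a polyhedron, on which $R$ agrees with a convex function $R_0\colon\R^n\to\R$.
\end{enumerate}
\end{assumption}

The second condition holds for piecewise affine $\sigma_L$ by Lemma~\ref{lem:hoffman}, as $Z=\partial\Phi_L(y)$ is convex. It holds whenever $\sigma_L$ has a locally Lipschitz inverse, as do the sigmoid, tanh, softplus and ELU. It also holds for the softmax, where $Z=\log y+\R\mathbf 1$ and $\dist(z,Z)\le\|\log\sigma_L(z)-\log y\|$. The third condition admits every real-valued convex $R$, such as the isotropic total variation, with or without box constraints.

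\begin{lemma}\label{lem:sc}
Let Assumptions~\ref{as:bounded} and~\ref{as:pl} hold and let $\xd\in\Sel$. There are a finite set $P\subset\partial R(\xd)$ and a constant $\kappa>0$ such that
\begin{equation}\label{eq:sc}
\min_{p^\dagger\in P}\ip{p^\dagger}{\xd-x_0}\le\kappa\,\varrho(\bx)\tag{SC}
\end{equation}
for all $\bx$ near $\bx^\dagger$ with $x_0\in\dom R$. If $F$ is convex near $\xd$, for instance if $L=1$, then $P$ can be taken to be a singleton.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hoffman} with $G=W_L\N_{L-1}+b_L$ and $X=\dom R$. It shows that $F\cap X$ is a finite union of polyhedra $F_j$. Together with Assumption~\ref{as:pl} and \eqref{eq:res}, it also shows that a point $\hat x\in F\cap X$ nearest to $x_0$ satisfies
\[
\|\hat x-x_0\|\le C\dist(G(x_0),Z)\le C\|\N(x_0)-y\|\le C\varrho(\bx).
\]
If $F_j$ contains $\xd$, then $\xd$ minimises $R_0$ over $F_j$. The optimality condition for this convex problem provides $p_j\in\partial R_0(\xd)\subset\partial R(\xd)$ with $\ip{p_j}{x-\xd}\ge0$ for all $x\in F_j$. Let $P$ consist of these $p_j$.

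Since $\|\hat x-\xd\|\le2\|x_0-\xd\|$, for $x_0$ near $\xd$ the point $\hat x$ lies in some $F_j$ that contains $\xd$. For this $j$ we find
\[
\ip{p_j}{\xd-x_0}\le\ip{p_j}{\hat x-x_0}\le C\|p_j\|\,\varrho(\bx).
\]
If $F$ is convex near $\xd$, we use the intersection of $F\cap X$ with a small ball in place of the sets $F_j$.
\end{proof}

Lemmas~\ref{lem:identity} and~\ref{lem:sc} combine to give the main result.

\begin{theorem}\label{thm:main}
Let $L\ge1$ and let Assumptions~\ref{as:bounded} and~\ref{as:pl} hold. There are constants $\gamma,\kappa>0$ and finitely many pairs $(\xd,p^\dagger)$ with $\xd\in\Sel$ and $p^\dagger\in\partial R(\xd)$, all depending only on the network, $R$ and $y$, with the following property.

Let \eqref{eq:noise} hold for all $\xd\in\Sel$, and let $\alpha,\delta$ satisfy \eqref{eq:adm}. Then every stationary point $\bx\in M_\gamma$, and in particular every minimiser of \eqref{eq:T}, satisfies
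\begin{equation}\label{eq:main}
\sum_{l=1}^LB_l(x_l,z_l)+\alpha\Ds(x_\alpha,\xd)\le\delta^2+\tfrac12\kappa^2\alpha^2
\end{equation}
for one of these pairs. Moreover,
\begin{equation}\label{eq:main2}
\varrho(\bx)\le\sqrt2\delta+2\kappa\alpha,\qquad-\kappa\,\varrho(\bx)\le R(x_\alpha)-R^\dagger\le\delta^2/\alpha .
\end{equation}
For all sufficiently small $\delta>0$, the choice $\alpha=\sqrt2\delta/\kappa$ therefore gives
\begin{equation}\label{eq:rate}
\Ds(x_\alpha,\xd)\le\sqrt2\,\kappa\,\delta,\qquad\|\N(x_\alpha)-y\|+|R(x_\alpha)-R^\dagger|\le C\delta .
\end{equation}
\end{theorem}

\begin{proof}
Each point of $\mathbf S$ has an open neighbourhood in which Lemmas~\ref{lem:identity} and~\ref{lem:sc} both apply. Finitely many of these neighbourhoods cover $\mathbf S$. Their centres and the corresponding sets $P$ provide the pairs, and we let $\kappa$ be the largest of the corresponding constants. By Theorem~\ref{thm:conv}, the neighbourhoods also cover $M_\gamma$ if $\gamma$ is small.

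For a stationary $\bx\in M_\gamma$ we can thus choose a pair for which \eqref{eq:identity} holds and $\ip{p^\dagger}{\xd-x_\alpha}\le\kappa\varrho$. Then
\begin{equation}\label{eq:key}
E+\alpha\Ds(x_\alpha,\xd)=B_L(\yd,z_L^\dagger)-H+\alpha\ip{p^\dagger}{\xd-x_\alpha}\le B_L(\yd,z_L^\dagger)-\tfrac12\varrho^2+\alpha\kappa\varrho .
\end{equation}
Using \eqref{eq:noise} and maximising over $\varrho$ proves \eqref{eq:main}. Since the left-hand side of \eqref{eq:key} is non-negative, we also have $\varrho\le\kappa\alpha+(\kappa^2\alpha^2+2\delta^2)^{1/2}\le\sqrt2\delta+2\kappa\alpha$. Finally, the subgradient inequalities and \eqref{eq:identity} give
\[
-\kappa\varrho\le\ip{p^\dagger}{x_\alpha-\xd}\le R(x_\alpha)-R^\dagger\le\ip{p_\alpha}{x_\alpha-\xd}\le\delta^2/\alpha .
\]
Inserting $\alpha=\sqrt2\delta/\kappa$ and using \eqref{eq:res} yields \eqref{eq:rate}.
\end{proof}

If $R_0$ is piecewise affine, as is the anisotropic total variation, we also obtain the norm estimate $\dist(x_\alpha,\Sel)\le C\delta$. This follows from \eqref{eq:rate} and Lemma~\ref{lem:hoffman}, applied to the map $(W_L\N_{L-1}+b_L,R_0)$ and the polyhedron $Z\times\{R^\dagger\}$.

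\begin{remark}
If $\Sel$ is a singleton or $\sigma_L$ is injective, it makes no difference whether \eqref{eq:noise} is imposed for one element of $\Sel$ or for all. In the remaining cases, one element still gives the rate $O(\delta)$ for minimisers when $\alpha$ is proportional to $\delta$.

To see this, note that minimality and \eqref{eq:sc} give $E\le\delta^2+\alpha\kappa\varrho$, so that $E+\varrho^2\le C\delta^2$ by \eqref{eq:res}. The projection $z'$ of $z_L$ onto $Z$ then satisfies $\|z'-z_L\|\le C\delta$. The convex function $B_L(\yd,\cdot)\ge0$ has gradient $y-\yd$ at every point of $Z$. Hence it is affine on $Z$, and $B_L(\yd,z')\le E+\|y-\yd\|\|z'-z_L\|\le C\delta^2$. As $Z$ is a polyhedron, we may choose the neighbourhoods in the proof so small that $2z'-z_L^\dagger\in Z$. Thus $B_L(\yd,z_L^\dagger)\le2B_L(\yd,z')\le C\delta^2$, which can be inserted into \eqref{eq:key}.
\end{remark}

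\begin{remark}\label{rem:kappa}
If $\Sel=\{\xd\}$, the proof works with any $P$ and $\kappa$ that satisfy \eqref{eq:sc}. They are explicit if $R$ is real-valued and every $\sigma_l$ is affine near $z_l^\dagger$. In that case $F$ agrees with $\xd+\ker\N'(\xd)$ near $\xd$, so there is $v_L$ with $p^\dagger=\N'(\xd)^*v_L\in\partial R(\xd)$. Define $v_{l-1}=W_l^*\sigma_l'(z_l^\dagger)^*v_l$, so that $v_0=p^\dagger$. Near $\bx^\dagger$ we have $\ip{v_l}{\sigma_l(z_l)-\xd_l}=\ip{v_{l-1}}{x_{l-1}-\xd_{l-1}}$, and summation gives
\[
\ip{p^\dagger}{\xd-x_0}=\sum_{l=1}^{L-1}\ip{v_l}{r_l}+\ip{v_L}{y-\sigma_L(z_L)}.
\]
We may therefore take $\kappa^2=\sum_{l=1}^L\|v_l\|^2$, the squared norm of the back-propagated source element.
\end{remark}

\begin{example}[ReLU perceptron]
For $L=1$ and the ReLU, the right-hand side of \eqref{eq:wb} is finite only if $\alpha|v_i^\dagger|\le c\,\yd_i$ for all $i$. Take $\N(x)=\max(x,0)$, $y=0$ and $R(x)=\frac12(x-1)^2$, so that $\xd=0$ and $v^\dagger=-1$. Then \eqref{eq:wb} gives no information even for exact data, whereas \eqref{eq:sc} and \eqref{eq:main} hold with $\kappa=1$.

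For a general ReLU perceptron with $\Sel=\{\xd\}$, suppose that \eqref{eq:wb} is finite for exact data. Then $v_i^\dagger=0$ whenever $y_i=0$, so $\ip{W^*v^\dagger}{\xd-x}=\ip{v^\dagger}{y-\N(x)}$ near $\xd$, and we can take $\kappa=\|v^\dagger\|$. The constant $\sqrt2\|v^\dagger\|$ in \eqref{eq:rate} is at most half of the constant $2\sqrt{(1+c)/c}\,\|v^\dagger\|$ of \citet{wb-inv}.
\end{example}

\begin{example}[Sharpness at every depth]
Consider a ReLU network of width one with zero biases, $W_l=1$ for $l<L$ and $W_L=w>0$. Let $y=w$, so that $F=\{1\}$. Let $R(x)=|x-1|^{1+s}-x+2$ with $s\ge0$, and let $p^\dagger=-1$. Remark~\ref{rem:kappa} gives $\kappa^2=L-1+w^{-2}$. The data $\yd=w+\sqrt2\delta$ satisfy \eqref{eq:noise} and equal $\N(1+t)$ for $t=\sqrt2\delta/w$. The forward pass of $1+t$ has $E=0$, so for every $\alpha$ each minimiser satisfies $E+\alpha R(x_\alpha)\le\alpha R(1+t)$.

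For $s=0$ this forces $E=0$, $x_\alpha=1+t$ and $p_\alpha=0$. Hence $\Ds(x_\alpha,1)=\sqrt2\kappa\delta\,(1+(L-1)w^2)^{-1/2}$. Letting $w\to0$ shows that, with $\kappa$ as in \eqref{eq:sc}, the factor $\sqrt2$ in \eqref{eq:rate} cannot be lowered.

For $s>0$ the function $R$ is differentiable, and it is strictly decreasing on $(-\infty,1+t]$ for small $t$. Hence $x_\alpha\ge1+t$ and $\Ds(x_\alpha,1)\ge t^{1+s}$. Since $s$ is arbitrary, no choice of $\alpha$ or of subgradients can raise the exponent of $\delta$ in Theorem~\ref{thm:main}.
\end{example}

\subsection{Error estimates for general activation functions}

Without Assumption~\ref{as:pl} there are two obstacles. A small residual need not place a point proportionally close to $F$, and a curved set $F$ can touch a level set of $R$ to high order. The following notion quantifies the first.

\begin{definition}
A \emph{modulus} at $y\in\N(\R^n)$ is a continuous, concave, strictly increasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that $\dist(x,F)\le C\omega(\|\N(x)-y\|)$ on every bounded set, where $C$ may depend on the set.
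\end{definition}

\begin{lemma}\label{lem:modulus}
A modulus exists at every $y\in\N(\R^n)$. If all $\sigma_l$ are real analytic, then $\omega(t)=t$ is a modulus at $y=\N(\bar x)$ for almost every $\bar x\in\R^n$.
\end{lemma}

\begin{proof}
For $k\in\mathbb N$, the function $t\mapsto\sup\{\dist(x,F):\|x\|\le k,\ \|\N(x)-y\|\le t\}$, with $\sup\emptyset=0$, is bounded and non-decreasing. By compactness it tends to zero as $t\to0$. Its least concave majorant $\omega_k$ has the same properties, and $\omega(t)=t+\sum_k2^{-k}\omega_k(t)/(1+\sup\omega_k)$ is a modulus.

Now let $\N$ be analytic and let $\nu$ be the maximal rank of $\N'$. The case $\nu=0$ is trivial. Otherwise $\Sigma=\{x:\operatorname{rank}\N'(x)<\nu\}$ lies in the zero set of a non-zero analytic function and is a null set. By \citet[Theorem~3.4.3]{federer}, a $C^k$ map on $\R^n$ sends the points where its derivative has rank at most $j<n$ to a set of zero $(j+\frac{n-j}k)$-dimensional Hausdorff measure. Taking $j=\nu-1$ and $k$ large gives $\mathcal H^\nu(\N(\Sigma))=0$.

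Near any point outside $\Sigma$, the constant rank theorem provides charts in which $\N(u,u')=(u,0)$ with $u\in\R^\nu$. Fubini's theorem in these charts shows that $\N^{-1}(\N(\Sigma))$ is a null set. For $\bar x$ outside this set, $F$ does not meet $\Sigma$, and the same charts give $\dist(x,F)\le C\|\N(x)-y\|$ near each point of $F$. Compactness extends this estimate to bounded sets.
\end{proof}

The second obstacle disappears after almost every translation of the regularisation function. We obtain the strongest conclusion for
\begin{equation}\label{eq:tv}
R_0(x)=\tfrac12\|K_0x\|^2+\sum_{i=1}^I\|K_ix\|
\end{equation}
with arbitrary matrices $K_i$. This class includes isotropic and anisotropic total variation, the $\ell_1$ norm and quadratic regularisation.

The first part of the next lemma adapts the approximation by finitely many cones that is used in optimal transport to show that endpoints of transport rays are negligible \citep{bg,caravenna}. The second part is in the spirit of the generic growth results of \citet{dil} for linearly perturbed problems. The error bound \eqref{eq:qg} in its proof is of a known type (cf.\ \citealp{zhouso}).

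\begin{lemma}\label{lem:growth}
Let $Q\subset\R^n$ be non-empty and compact, and let $R_0\colon\R^n\to\R$ be convex. For almost every $a\in\R^n$, the function $R=R_0(\cdot-a)$ has the following properties.
\begin{enumerate}
\item There is a minimiser $\xd$ of $R$ over $Q$ with $J_R(x,\xd)\le C(R(x)-R(\xd))$ for all $x\in Q$.
\item If $Q$ is subanalytic and $R_0$ has the form \eqref{eq:tv}, then the minimisers $\xd$ of $R$ over $Q$ have a common subgradient $p^\dagger$ with $D_R(x,\xd)\le C(R(x)-R(\xd))$ for all $x\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Write $\mathbb B_s$ for the closed ball of radius $s$ about the origin and $|\cdot|$ for Lebesgue measure, and let $Q\subset\mathbb B_M$. For $\theta\in[\frac12,1)$, let $A_\theta$ be the set of those $a$ for which some $\xi\in Q$ satisfies
\begin{equation}\label{eq:ray}
R_0(\xi+\theta(x-\xi)-a)\ge R_0(\xi-a)\qquad\text{for all }x\in Q .
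\end{equation}
This set is closed. We claim that
\begin{equation}\label{eq:measure}
|A_\theta\cap\mathbb B_s|\ge|\mathbb B_{s-(1-\theta)M}|\qquad(s>M).
\end{equation}

Choose increasing non-empty finite sets $Q_k\subset Q$ with dense union, and put $R_k=R_0+\frac1k\|\cdot\|^2$ for $k\ge1$. For $u\in\R^n$ let $\xi_k(u)$ be the first minimiser, in a fixed ordering, of $x\mapsto R_k(\theta x-u)$ over $Q_k$. Define $\tau_k(u)=u+(1-\theta)\xi_k(u)$. For $a=\tau_k(u)$ and $\xi=\xi_k(u)$ we have $\theta x-u=\xi+\theta(x-\xi)-a$, and hence
\begin{equation}\label{eq:rayk}
R_k(\xi+\theta(x-\xi)-a)\ge R_k(\xi-a)\qquad\text{for all }x\in Q_k .
\end{equation}
By strict convexity, \eqref{eq:rayk} implies $R_k(x-a)>R_k(\xi-a)$ for all $x\in Q_k\setminus\{\xi\}$. So $a$ determines $\xi$, and with it $u$. Thus $\tau_k$ is injective. It is also a translation on each of finitely many Borel sets that partition $\R^n$, so it preserves measure.

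The sets $Y_k=\tau_k(\mathbb B_{s-(1-\theta)M})\subset\mathbb B_s$ therefore all have measure $|\mathbb B_{s-(1-\theta)M}|$. By Fatou's lemma, the set of points that belong to infinitely many $Y_k$ has at least this measure. For such a point $a$, we pass to a subsequence along which the points $\xi$ in \eqref{eq:rayk} converge. In the limit we obtain \eqref{eq:ray} for $x\in\bigcup_kQ_k$, and by continuity for all $x\in Q$. This proves \eqref{eq:measure}.

Letting $\theta\to1$ in \eqref{eq:measure} shows that almost every $a$ belongs to some $A_\theta$. Fix such an $a$ and put $\xd=\xi$. For $x\in Q$ the function
\[
j(t)=tR(x)+(1-t)R(\xd)-R(\xd+t(x-\xd))
\]
is concave, with $j(1)=0$ and $j(\frac12)=J_R(x,\xd)$. Concavity and \eqref{eq:ray} give
\[
0\le2(1-\theta)J_R(x,\xd)\le j(\theta)\le\theta\,(R(x)-R(\xd)).
\]
So $\xd$ is a minimiser with the required property.

\emph{Part 2.} The function $V(a)=\min_{x\in Q}R_0(x-a)$ is definable in the o-minimal structure $\R_{\mathrm{an}}$. By cell decomposition, every such function is $C^2$ outside a closed null set \citep[Section~4]{vdm}. Fix $a$ outside this set and put $p^\dagger=-\nabla V(a)$. For all $x\in Q$ and all $d$ in a neighbourhood of zero,
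\begin{equation}\label{eq:value}
R(x-d)\ge V(a+d)\ge V(a)-\ip{p^\dagger}d-C_1\|d\|^2 .
\end{equation}
Taking for $x$ any minimiser $\xd$ and using convexity gives $p^\dagger\in\partial R(\xd)$. Consequently $D(x):=D_R(x,\xd)=R(x)+R^*(p^\dagger)-\ip{p^\dagger}x$ does not depend on the choice of $\xd$.

We shift coordinates so that $R=R_0$. Then $p^\dagger=K_0^*K_0\xd+\sum_{i\ge1}K_i^*q_i$ with $\|q_i\|\le1$ and $\ip{q_i}{K_i\xd}=\|K_i\xd\|$, and
\begin{equation}\label{eq:D}
D(x)=\tfrac12\|K_0(x-\xd)\|^2+\sum_{i\ge1}e_i(K_ix),\qquad e_i(w)=\|w\|-\ip{q_i}w .
\end{equation}
If $\|q_i\|<1$, then $e_i$ has the zero set $Z_i=\{0\}$ and $e_i(w)\ge(1-\|q_i\|)\|w\|$. If $\|q_i\|=1$, then $Z_i=[0,\infty)q_i$ and $2\|w\|e_i(w)=\big\|w-\|w\|q_i\big\|^2$. In both cases $Z_i$ is a polyhedron and $\dist(w,Z_i)^2\le Ce_i(w)$ on bounded sets. Let $\pi$ denote the projection onto $\{D=0\}$. Lemma~\ref{lem:hoffman} for the map $(K_0,\dots,K_I)$ now gives
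\begin{equation}\label{eq:qg}
\|x-\pi(x)\|^2\le C_2D(x)\qquad(x\in Q).
\end{equation}

We insert $d=t(x-\pi(x))$ into \eqref{eq:value}, where $t\in(0,1)$ is small and independent of $x$. Convexity gives $D(x-d)\le(1-t)D(x)$, and therefore
\[
V(a)-C_1C_2t^2D(x)\le R(x-d)+\ip{p^\dagger}d=R(x)+D(x-d)-D(x)\le R(x)-tD(x).
\]
If $t$ is so small that $2C_1C_2t\le1$, this yields $D(x)\le\frac2t(R(x)-V(a))$.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $L\ge1$, let the proximal activations be arbitrary, and let $\omega$ be a modulus at $y\in\N(\R^n)$. Let $R_0\colon\R^n\to[0,\infty)$ be convex. For almost every $a$ for which $R=R_0(\cdot-a)$ satisfies Assumption~\ref{as:bounded}, the following statements hold. In both, $\delta>0$ is sufficiently small, $\alpha=\delta^2/\omega(\delta)$, and $x_\alpha$ comes from any minimiser of \eqref{eq:T}.
\begin{enumerate}
\item There is $\xd\in\Sel$, independent of the data, such that
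\[
\|\N(x_\alpha)-y\|\le C\delta,\qquad|R(x_\alpha)-R^\dagger|+J_R(x_\alpha,\xd)\le C\omega(\delta).
\]
\item If the $\sigma_l$ are subanalytic and $R_0$ has the form \eqref{eq:tv}, then there is $p^\dagger\in\bigcap_{\xd\in\Sel}\partial R(\xd)$, independent of the data, such that
\[
\min_{\xd\in\Sel}\Ds(x_\alpha,\xd)\le C\omega(\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We discard the null sets of Lemma~\ref{lem:growth} for all non-empty sets $Q=F\cap\mathbb B_k$, $k\in\mathbb N$. These sets are subanalytic if the $\sigma_l$ are. Given a remaining $a$, we choose $k$ so that $\mathbb B_k$ contains all points within distance $2$ of $\Sel$. The minimisers of $R$ over $Q$ are then exactly the elements of $\Sel$.

For $\delta\le1$, concavity gives $\alpha\le\delta/\omega(1)$. Since also $\delta^2/\alpha=\omega(\delta)\to0$, Theorem~\ref{thm:conv} shows that $\dist(x_\alpha,\Sel)\to0$. For small $\delta$, the point $x_\alpha$ and a point $\hat x\in F$ nearest to it thus lie in $\mathbb B_k$, where $R$ is Lipschitz. By \eqref{eq:res} and concavity,
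\[
\|x_\alpha-\hat x\|\le C\omega(\Lambda\varrho)\le C(1+\varrho/\delta)\,\omega(\delta).
\]
Minimality gives $E+\alpha R(x_\alpha)\le\delta^2+\alpha R^\dagger$. As $R^\dagger\le R(\hat x)$, it follows that
\[
E\le\delta^2+C\alpha\|x_\alpha-\hat x\|\le C(\delta^2+\delta\varrho).
\]
Combined with $\varrho^2\le4E+4\delta^2$, this gives $\varrho\le C\delta$. Hence $\|\N(x_\alpha)-y\|\le C\delta$ and $\|x_\alpha-\hat x\|\le C\omega(\delta)$. Minimality also gives $R(x_\alpha)\le R^\dagger+\omega(\delta)$, and so
\[
0\le R(\hat x)-R^\dagger\le C\omega(\delta),\qquad|R(x_\alpha)-R^\dagger|\le C\omega(\delta).
\]
We apply Lemma~\ref{lem:growth} at $\hat x$ and use that $J_R(\cdot,\xd)$ and the function $D$ from \eqref{eq:D} are Lipschitz on $\mathbb B_k$. This proves the first statement and, under the assumptions of the second, $D(x_\alpha)\le C\omega(\delta)$.

It remains to symmetrise. We shift coordinates so that $R=R_0$. Each $\xd\in\Sel$ has an open neighbourhood in which $\|K_ix\|\ge\frac12\|K_i\xd\|$ for all $i\ge1$. By compactness of $\Sel$, the point $x_\alpha$ lies in one of these neighbourhoods for small $\delta$. For the corresponding $\xd$, let $\phi_i$ be the angle between $K_ix_\alpha$ and $K_i\xd$ whenever $K_i\xd\ne0$. Comparison with \eqref{eq:D} gives
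\[
R(\xd)-R(x_\alpha)-\ip{p_\alpha}{\xd-x_\alpha}=\tfrac12\|K_0(x_\alpha-\xd)\|^2+\sum_{i\ge1,\ K_i\xd\ne0}\|K_i\xd\|(1-\cos\phi_i)\le2D(x_\alpha),
\]
because $e_i(K_ix_\alpha)=\|K_ix_\alpha\|(1-\cos\phi_i)$ for these $i$. Hence $\Ds(x_\alpha,\xd)\le3D(x_\alpha)$.
\end{proof}

In practice $a$ can be drawn uniformly from an arbitrarily small ball, and the exceptional set is then avoided with probability one. Equivalently, one keeps $R_0$ and replaces the bias $b_1$ by $b_1+W_1a$. Together with Lemma~\ref{lem:modulus}, the theorem has the following consequence.

\begin{corollary}\label{cor:analytic}
Let all activations be real analytic, for instance tanh, sigmoid, softplus or softmax, and let the depth, weights and biases be arbitrary. Let $R_0$ have the form \eqref{eq:tv}. For almost every $\bar x$, with $y=\N(\bar x)$, and almost every $a$ for which $R=R_0(\cdot-a)$ satisfies Assumption~\ref{as:bounded}, the minimisers for $\alpha=\delta$ satisfy $\min_{\xd\in\Sel}\Ds(x_\alpha,\xd)=O(\delta)$.
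\end{corollary}

\begin{example}[Exceptional inputs]
The function $f(t)=2\tanh t-\tanh2t=2\tanh^3t/(1+\tanh^2t)$ is strictly increasing. For $L\ge2$, its $(L-1)$-fold composition $\N$ is a tanh network of width two with a linear output layer. Near zero we have $\N(t)\asymp t^q$ with $q=3^{L-1}$.

Let $y=0$, so that $F=\{0\}$ and $\omega(t)=t^{1/q}$ is a modulus. Let $R(x)=\frac12(x-a)^2$ with $a>0$, and let $\yd=\sqrt2\delta=\N(t)$ with $0<t<a$. Comparison with the forward pass of $t$ gives $R(x_\alpha)\le R(t)$ for every $\alpha$, and hence $x_\alpha\ge t$. Therefore
\[
\Ds(x_\alpha,0)\ge t^2\asymp\delta^{2/q},\qquad|R(x_\alpha)-R^\dagger|\ge\tfrac12at\asymp\omega(\delta).
\]
The case $a<0$ is symmetric. So the null set of inputs in Corollary~\ref{cor:analytic} cannot be omitted, and the bound on $|R(x_\alpha)-R^\dagger|$ in Theorem~\ref{thm:generic} is attained. In contrast to the piecewise affine case, no positive exponent is valid for all inputs and all depths.
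\end{example}

\section{Implementation}\label{sec:impl}

Descent methods for \eqref{eq:T} can only be expected to find stationary points, which is why Theorem~\ref{thm:main} is stated for them. As an illustration, split the objective as $T_\alpha=g+h$ with
\[
g(\bx)=\alpha R(x_0)+\sum_{l=1}^{L-1}\Phi_l(x_l),\qquad h(\bx)=\Phi_L(\yd)+\sum_{l=1}^L\big(\Phi_l^*(z_l)-\ip{x_l}{z_l}\big).
\]
The function $g$ is convex and separates across layers. By \eqref{eq:facts}, $\nabla h$ involves no derivatives of the activations, and it has a Lipschitz constant $\lambda>0$ that depends only on the weights. For $0<\tau\le1/\lambda$, consider the following iteration in the free variables:
\begin{equation}\label{eq:pg}
\bx^{k+1}=\prox_{\tau g}\big(\bx^k-\tau\nabla h(\bx^k)\big).
\end{equation}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that some iterate of \eqref{eq:pg} lies in $M_\gamma$. Then the iterates are bounded, and each accumulation point satisfies \eqref{eq:main} and \eqref{eq:main2}.
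\end{corollary}

\begin{proof}
The proximal gradient method satisfies $T_\alpha(\bx^{k+1})\le T_\alpha(\bx^k)-\frac1{2\tau}\|\bx^{k+1}-\bx^k\|^2$ \citep[Lemma~10.4]{beck}. Hence the iterates remain in the compact set $M_\gamma$ and their increments tend to zero. Each accumulation point is thus a fixed point of \eqref{eq:pg}. This means $0\in\nabla h(\bx)+\partial g(\bx)$, which is \eqref{eq:stat}.
\end{proof}

\section{Conclusions \& Outlook}\label{sec:concl}

The simultaneous lifted Bregman inversion is a convergent regularisation at every depth, which answers the question raised by \citet{wb-inv}. For piecewise affine hidden layers, an exact identity takes over the role of convexity. It gives the optimal linear rate without an assumed source condition and without a Burbea--Rao remainder. For analytic networks this rate can fail, but with total variation or quadratic regularisation it holds generically.

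The results have limitations. Like \eqref{eq:wb}, they are stated in finite dimensions. For $L>1$ they concern small $\alpha$ and $\delta$: the threshold $\gamma$ comes from a compactness argument, and outside the setting of Remark~\ref{rem:kappa} the constant $\kappa$ involves Hoffman constants, which can be large. We do not show how to reach $M_\gamma$ from an arbitrary starting point. Theorem~\ref{thm:generic} concerns global minimisers and generic translates only, and for general $R_0$ it controls the Burbea--Rao divergence, which is weaker than the Bregman distance. Extending it to stationary points, and bounding $\gamma$ and $\kappa$ for trained networks, are natural next steps.

\end{document}
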